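\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\alt}{\operatorname{alt}}

\title{Power Laws of Learning Near the Optimal Points\\ of an Overparameterized Student}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a student network is as wide as its teacher, the loss near the optimal point decays exponentially, at a rate set by the Hessian. We determine what replaces this law when a two-layer student has $s$ extra neurons and both layers are trained. For error function and tanh networks, the averaged loss near a generic optimal point decays either exponentially or exactly as $t^{-r/(r-1)}$, where the integer $r$ is read off from the output weights by an explicit combinatorial rule. Zeroing the input weights of $s\ge2$ extra neurons gives the law $t^{-1-1/(2s-2)}$. For a large class of smooth activation functions, each of the rates $t^{-2},t^{-3/2},\dots,t^{-1-1/s}$ occurs on an open set of initial conditions, and optimal points with identical Hessian spectra can have different exponents. Slow learning is also typical: for a small random perturbation of a randomly widened teacher, the exponent of the loss tends to $1$ in probability as $s$ grows. The results hold in every input dimension and for teachers of every width.
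\end{abstract}

\section{Introduction}

Neural networks are usually trained with more neurons than their task requires. The extra neurons help gradient descent to find a good region of parameter space, but they also change the geometry of the minima found there. How this affects the last phase of learning is understood only in a few special models.

\citet{couto} studied this phase for a student with the same architecture as its teacher. They expressed the loss, averaged over small perturbations of the optimal point, as a sum of exponentials whose rates are given by the Hessian eigenvalues. They closed by proposing to study wider students, obtained by adding neurons and zeroing them out, through their Hessian spectra. In this work we compute the long-time behavior of such students, and find that it is governed by a quantity which the spectrum does not determine.

We keep two assumptions of that study:
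\begin{enumerate}
\item The labels are produced by a two-layer teacher without biases on Gaussian inputs, and both layers of the student are trained on the generalization error.
\item The student is initialized close to a point where it reproduces the teacher.
\end{enumerate}
Within this setting, we ask:
\begin{itemize}
\item What is the exact decay law of the loss, and how does it depend on the number $s$ of extra neurons?
\item Is the slow behavior confined to rare initial conditions, or is it typical?
\end{itemize}
Theorem~\ref{thm:main} answers the first question at generic optimal points. The law is a power $t^{-r/(r-1)}$ whenever an explicit integer $r$ is at least two, and $r$ can grow linearly with $s$. Theorem~\ref{thm:wide} answers the second for wide students. With high probability their loss decays only slightly faster than $1/t$, and their weights converge more slowly than any prescribed power of $t$.

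\paragraph{Related work}

The optimal points created by duplicating or silencing neurons were described by \citet{fukumizu} and \citet{simsek}, and the dynamics near them was studied by \citet{wei} and \citet{zhang}. In 2021, \citet{zhou} proved a local $O(1/t)$ bound for students of any width with the absolute value activation. In 2022, \citet{richert} found a $t^{-2}$ law in the order parameter equations of overparameterized soft committee machines, whose output weights are fixed. In 2023, \citet{xu} proved a $t^{-3}$ law for a ReLU student with fixed output weights learning one neuron. Power laws are also known for quadratic networks and matrix sensing \citep{mannelli,xiong,martin}. The exponents in these works do not keep changing as neurons are added. To our knowledge, exact exponents that tend to $1$ with the width have not been obtained before.

Our proofs use several existing ideas. Expanding a group of nearby neurons in its moments is standard for overfitted mixtures \citep{ho,heinrich} and in singular learning theory \citep{watanabe,kurumadani}. Counting sign changes against vanishing moments is classical \citep{karlin}, and the extremal case of our moment equations appears, over the complex numbers, in the work of \citet{gendron}. Upper bounds on the loss follow the method of \citet{loj}. At an isolated minimum, the relevant exponent was related to the growth of the function by \citet{gwoz}. For lower bounds we use the ratio of the loss to a power of the distance, a control function taken from the proof of Thom's gradient conjecture by \citet{kmp}, together with their finiteness theorem for asymptotic critical values. The path length estimates for wide students are a multiscale version of those of \citet{oymak}.

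\paragraph{Paper structure}

The setup is fixed in the next subsection. Section~\ref{sec:main} describes the optimal points and states the main theorem. Sections~\ref{sec:split} and~\ref{sec:erf} apply it to networks with split neurons and to the error function network. Section~\ref{sec:wide} treats typical initial conditions, and Section~\ref{sec:end} lists what remains open. The longer proofs are in the appendices.

\subsection{Overparameterized Teacher-Student Setup}

The input $x$ is a standard Gaussian vector in $\R^{N_i}$, with $N_i\ge1$. The teacher has $N_h\ge1$ hidden neurons and the student has $N_h+s$. Their outputs are
\[
y^\star(x)=\sum_{i=1}^{N_h}a_i^\star\,g(w_i^\star\cdot x),\qquad
y_\theta(x)=\sum_{j=1}^{N_h+s}a_j\,g(w_j\cdot x).
\]
We assume that all $a_i^\star$ and $w_i^\star$ are non-zero, and that $w_i^\star\ne\pm w_{i'}^\star$ for $i\ne i'$.

Throughout, the activation function $g$ is smooth, each of its derivatives grows at most polynomially, and $g^{(p)}(0)\neq0$ for infinitely many $p$. This includes the error function, tanh, the logistic sigmoid, softplus and GELU. We call $g$ \emph{fully odd} if it is odd and $g^{(p)}(0)\ne0$ for every odd $p$. The error function and tanh are fully odd.

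The parameters $\theta=(a_j,w_j)_j$ follow the gradient flow of the generalization error,
\[
\frac{d\theta}{dt}=-\nabla\cL(\theta),\qquad
\cL(\theta)=\tfrac12\,\mathbb E_x\big[(y_\theta-y^\star)^2\big].
\]
A point with $\cL=0$ is called optimal.

\paragraph{Notation}

We write $\phi(w)$ for the function $x\mapsto g(w\cdot x)$. It is a smooth map from $\R^{N_i}$ to the Gaussian $L^2$ space, whose norm is $\|\cdot\|$. The residual is $R(\theta)=y_\theta-y^\star$ and its differential is $J$, so that $\cL=\frac12\|R\|^2$ and $\nabla\cL=J^TR$. The letter $\alpha$ denotes a multi-index. We write $\cL(t)$ for the loss along a trajectory and $\langle\cL(t)\rangle$ for its average over the initial condition. Finally, $u(t)\asymp v(t)$ means that $u/v$ stays between two positive constants for large $t$.

\section{Optimal Points and Learning Equations}\label{sec:main}

An optimal student is obtained by dividing its neurons into groups $G$, with all neurons of a group sharing one input weight $c_G$, called the center. The centers are required to be distinct up to sign. There are three kinds of groups:
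\begin{itemize}
\item One \emph{teacher group} for each $i$, with $c_G=w_i^\star$ and $\sum_{j\in G}a_j=a_i^\star$.
\item Any number of \emph{cancelling groups}, with $c_G\ne0$ and $\sum_{j\in G}a_j=0$. A single neuron with $a_j=0$ is an example.
\item If $g$ is fully odd, at most one \emph{zero group}, with $c_G=0$ and arbitrary output weights.
\end{itemize}
For a fixed grouping, these equations define an affine subspace $Z$ of optimal points, in which the centers of the cancelling groups are free. We write $\rho(\theta)$ for the distance from $\theta$ to $Z$.

For fully odd $g$, the flips $(a_j,w_j)\mapsto(-a_j,-w_j)$ are symmetries of the dynamics. Up to these flips, \emph{every} optimal point has the form above, by Lemma~\ref{lem:jets}.

At such a point the Hessian is $J^TJ$. Its non-zero eigenvalues are those of
\begin{equation}\label{eq:hessian}
JJ^T=\sum_G\Big[\,|G|\;\phi(c_G)\otimes\phi(c_G)+\Big(\sum_{j\in G}a_j^2\Big)\sum_{l=1}^{N_i}\partial_l\phi(c_G)\otimes\partial_l\phi(c_G)\Big].
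\end{equation}
The spectrum therefore depends on the output weights of a group only through the sum of their squares.

\subsection{The Order of an Optimal Point}

To a cancelling group we attach the list of its output weights. To a teacher group we attach the same list with $-a_i^\star$ appended. In both cases the list sums to zero. We call the optimal point \emph{non-resonant} if
\begin{itemize}
\item no proper non-empty sublist of one of these lists sums to zero, and
\item no non-empty subset of the output weights of the zero group sums to zero, for any choice of signs.
\end{itemize}
The non-resonant points form an open subset $Z^\circ$ of full measure in $Z$.

Consider such a list $b=(b_1,\dots,b_m)$ with $m\ge2$. For each ordering of its entries, count the sign changes in the sequence of partial sums $b_1,\ b_1+b_2,\ \dots,\ b_1+\dots+b_{m-1}$. The \emph{alternation number} of the list is
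\[
\alt(b)=1+\text{the largest number of sign changes over all orderings}.
\]
For $m=1$ we set $\alt(b)=1$. The \emph{order} of a non-resonant optimal point is
\begin{equation}\label{eq:order}
r=\max_G r_G,\qquad
r_G=\begin{cases}\alt(\text{list of }G)&\text{for a teacher or cancelling group},\\ 2|G|-1&\text{for the zero group}.\end{cases}
\end{equation}
It is locally constant on $Z^\circ$. It measures the flattest direction in which one can leave $Z$.

\begin{proposition}\label{prop:growth}
Around every non-resonant point of order $r$ there is an open ball $U\subset Z^\circ$, with constants $c_0,C_0,\rho_0>0$, such that the following holds for all $z\in U$ and $0\le\rho\le\rho_0$.
\begin{enumerate}
\item[(a)] $\cL(z+\rho\xi)\ge c_0\rho^{2r}$ for every unit vector $\xi$ orthogonal to $Z$.
\item[(b)] $\cL(z+\rho\xi)\le C_0\rho^{2r}$ for some unit vector $\xi=\xi(z)$ orthogonal to $Z$.
\end{enumerate}
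\end{proposition}

The proof is given in Appendices~\ref{ap:steps} and~\ref{ap:growth}. By (a), the optimal set coincides with $Z$ near a non-resonant point, so there $\rho$ is the distance to the nearest optimal student.

\subsection{Learning Dynamics near a Generic Optimal Point}

\begin{theorem}\label{thm:main}
For every grouping, $Z^\circ$ has an open dense subset, whose points we call generic, with the following property. If $\bar\theta$ is generic of order $r$, there are a ball $B$ around $\bar\theta$ in parameter space and constants $c,C>0$ such that:
\begin{enumerate}
\item[(a)] Every trajectory starting in $B$ converges to a point of $Z$. If $r=1$, the loss decays exponentially. If $r\ge2$, then
\[
\cL(t)\le C\,t^{-r/(r-1)},\qquad \rho(t)\le C\,t^{-1/(2r-2)}.
\]
\item[(b)] If $r\ge2$, there is an open set $O\subset B$, with $\bar\theta$ in its closure, such that every trajectory starting in $O$ satisfies, for large $t$,
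\[
\cL(t)\ge c\,t^{-r/(r-1)},\qquad \rho(t)\ge c\,t^{-1/(2r-2)}.
\]
\item[(c)] If $r\ge2$ and $\theta(0)$ has a density supported in $B$ and positive near $\bar\theta$, then
\[
\langle\cL(t)\rangle\asymp t^{-r/(r-1)}.
\]
\end{enumerate}
If there are no cancelling groups, almost every point of $Z$ is generic. Statements (a)--(c) also hold for gradient descent with a sufficiently small constant learning rate $h$, where $t$ is $h$ times the number of iterations.
\end{theorem}

The mechanism is as follows. When the neurons of a group are displaced from their center by $\delta_j$, the residual is a combination of the moments $\sum_ja_j\delta_j^\alpha$. Output weights of both signs can cancel all moments of degree below $r$ while the neurons are still apart. This creates a valley in which $\cL\approx\rho^{2r}$, and along its floor $d\rho/dt\approx-\rho^{2r-1}$.

The difficulty is that the valley narrows as $\rho\to0$, and that its floor is in general a singular variety. In Appendix~\ref{ap:flow} we show, without describing the floor, that a region $\{\cL\le\Gamma\rho^{2r}\}$ cannot be left once it has been entered.

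\section{Networks with Split Neurons}\label{sec:split}

Suppose that a teacher neuron with $a^\star=1$ is shared among several student neurons. If their output weights are all positive, the list has one negative entry and its alternation number is $2$. This gives the familiar law $t^{-2}$. For the output weights $(3,-6,4)$, the list $(-1,3,-6,4)$ has partial sums $-1,2,-4$. The order is then $3$, and generic points nearby obey the law $t^{-3/2}$. Each further neuron allows one more step.

\begin{corollary}\label{cor:split}
For every activation function and teacher as above, and every $s\geq 1$:
\begin{enumerate}
\item[(a)] For each $r=2,\dots,s+1$, there is a non-empty open set of initial conditions on which $\cL(t)\asymp t^{-r/(r-1)}$. Each of these rates thus has positive probability under any non-degenerate Gaussian initialization.
\item[(b)] If $s\ge2$, there are two generic optimal points with the same Hessian spectrum, near which the averaged loss decays as $t^{-2}$ and as $t^{-1-1/s}$, respectively.
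\end{enumerate}
\end{corollary}

\begin{proof}
(a) Give the first teacher neuron a group of $r$ neurons, and let each of the $s-r+1$ remaining extra neurons be a cancelling group. Require the $r$ numbers
\[
-a_1^\star,\quad -a_1^\star+a_1,\quad\dots,\quad -a_1^\star+a_1+\dots+a_{r-1}
\]
to alternate in sign. This defines a non-empty open subset of $Z$, whose generic points have order $r$. Apply Theorem~\ref{thm:main}.

(b) Put all extra neurons in the first teacher group. Let $\Omega\subset Z$ be the set just defined, with $r=s+1$. Let $\Omega'\subset Z$ be the set where $a_2,\dots,a_{s+1}$ have the sign of $-a_1^\star$. In $\Omega'$ the entry $a_1$ is the only one of its sign in the list, so the order is $2$. Both sets are open, convex and unbounded. The function $\sum_{j\le s+1}a_j^2$ has a single critical point on $Z$, so its values at the generic points of each set contain an open dense subset of a half-line $(A,\infty)$. These two sets of values intersect, and Equation~(\ref{eq:hessian}) gives the claim.
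\end{proof}

Part (b) shows that even complete knowledge of the Hessian spectrum does not determine the long-time performance of an overparameterized student.

\section{The Error Function Network}\label{sec:erf}

For the error function, and for any other fully odd activation, generic points and their flips are dense in the whole optimal set. Theorem~\ref{thm:main} then gives a complete list of generic decay laws.

\begin{corollary}\label{cor:erf}
Let $g$ be fully odd and $s\ge2$.
\begin{enumerate}
\item[(a)] The orders of generic optimal points are exactly the integers $1,\dots,s+1$ and the odd integers up to $2s-1$.
\item[(b)] Copy the teacher and add $s$ neurons with zero input weights. For almost every choice of their output weights, small perturbations as in Theorem~\ref{thm:main}(c) give
\[
\langle\cL(t)\rangle\asymp t^{-1-\frac1{2s-2}},
\]
and $\rho(t)\asymp t^{-1/(4s-4)}$ on an open set of initial conditions.
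\item[(c)] Set the output weights of the extra neurons to zero as well. For every initial density that is positive near this point, $\langle\cL(t)\rangle\ge c\,t^{-1-1/(2s-2)}$ for some $c>0$ and all large $t$.
\end{enumerate}
\end{corollary}

\begin{proof}
Every list has at most $s+2$ entries, and the zero group has at most $s$ neurons. Hence no other orders occur. The orders $2,\dots,s+1$ were constructed in Corollary~\ref{cor:split}. The order $2k-1$, for $1\le k\le s$, is obtained from a zero group of size $k$ and $s-k$ cancelling groups of size one. This proves (a). The grouping in (b) has no cancelling groups, so almost every point is generic, of order $2s-1$. The point in (c) is a limit of such generic points. Each of its neighborhoods therefore meets one of the open sets $O$ of Theorem~\ref{thm:main}(b), and Fatou's lemma gives the bound.
\end{proof}

In the setting of (b) we have $\phi(0)=0$. By Equation~(\ref{eq:hessian}), the non-zero Hessian eigenvalues do not change with $s$, as long as the sum of squares of the new output weights is fixed. Yet, on an open set of initial conditions, the time needed to bring the weights within $\delta$ of an optimal point is of order
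\[
\delta^{-(4s-4)}.
\]
For a student of matching width, this time is of order $\log(1/\delta)$.

\section{Wide Networks}\label{sec:wide}

The averaged loss is dominated by the slowest trajectories, and Theorem~\ref{thm:main} does not say how likely they are. We now show that, for a wide student, most trajectories are slow.

Fix the teacher, and let $\gamma_1,\gamma_2,\dots$ be independent standard Gaussian variables. We widen the teacher to an optimal student $\bar\theta$ in one of two ways:
\begin{itemize}
\item \emph{Random splitting}, for any activation function. Replace the first teacher neuron by $k=s+1$ copies with output weights $a_1^\star/k+(\gamma_j-\bar\gamma)/\sqrt k$, where $\bar\gamma$ is the mean of $\gamma_1,\dots,\gamma_k$.
\item \emph{Zero padding}, for a fully odd activation function. Add $k=s$ neurons with zero input weights and output weights $\gamma_j/\sqrt k$.
\end{itemize}
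The gradient flow starts at $\theta(0)=\bar\theta+\varepsilon\zeta$, where $\zeta$ is an independent standard Gaussian vector in parameter space.

\begin{theorem}\label{thm:wide}
Fix $\eta>0$. On an event whose probability tends to one as $s\to\infty$, the following holds for all sufficiently small $\varepsilon>0$. The student converges to an optimal point and, for all large $t$,
\[
t^{-1-\eta}\le\cL(t)\le t^{-1},\qquad \rho(t)\ge t^{-\eta}.
\]
\end{theorem}

The proof is in Appendix~\ref{ap:wide}. A large group can cancel its low-degree moments, one degree after another, while hardly moving its neurons. The flow does exactly this. It thereby enters a region $\{\cL\le\rho^{2n}\}$ with $n$ large, after which it is trapped in a flat valley.

For an analytic loss, such as that of the error function network, every trajectory converging to an optimal point has $\cL(t)=o(1/t)$ \citep{loj}. Wide students therefore approach the slowest behavior that analyticity allows.

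\section{Conclusion and Future Work}\label{sec:end}

We determined the decay law of the averaged loss near the generic optimal points of an overparameterized student. It is exponential when the order in Equation~(\ref{eq:order}) equals one, and otherwise it is a power whose exponent is fixed by the order. The Hessian spectrum does not determine this exponent. As the student is widened, the exponent of a typical nearby trajectory tends to one.

Three questions remain open. First, we have not classified the non-generic optimal points, and at the point of Corollary~\ref{cor:erf}(c) we only have a lower bound. Second, Theorem~\ref{thm:wide} gives no rate in $s$, and the size of the perturbation it allows depends on the random student. The exact exponent of a typical trajectory may well depend on the input dimension, unlike that of the averaged loss. Third, we have worked with exact gradients of the generalization error. It would be useful to know whether the noise of stochastic gradient descent can push a student out of the slow valleys.

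\appendix

\section{Counting the Vanishing Moments of a Group}\label{ap:steps}

We first find how many moments can be cancelled by placing prescribed weights on a line. The question is easier to answer in terms of step functions.

\begin{lemma}\label{lem:steps}
Let $e\in\{1,2\}$ and $q\ge1$.
\begin{enumerate}
\item[(a)] If $F$ is a non-zero step function on $[0,1]$ with at most $q-1$ sign changes, then $\int_0^1F(u)u^{ep}\,du\ne0$ for some $0\le p\le q-1$.
\item[(b)] Let $T_1,\dots,T_q$ be non-zero numbers of alternating signs. There are nodes $0=u_0<\dots<u_q=1$ such that the function $F$ equal to $T_l$ on $(u_{l-1},u_l)$ satisfies
\begin{equation}\label{eq:orth}
\int_0^1F(u)u^{ep}\,du=0,\qquad 0\le p\le q-2.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $v_1,\dots,v_m$, with $m\le q-1$, be points separating the regions of constant sign. The function $F(u)\prod_l(u^e-v_l^e)$ does not change sign and is not zero, so its integral does not vanish.

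(b) We may assume that $q\geq2$ and that $T$ lies in the open orthant $\{(-1)^lT_l>0\}$. Let $\mathcal T$ be the set of vectors in this orthant for which nodes exist. Since the orthant is connected, it suffices to show that $\mathcal T$ is non-empty, open and relatively closed.

For any fixed nodes, (\ref{eq:orth}) is a system of $q-1$ linear equations in $q$ heights, so it has a non-zero solution. By (a), applied with $q-1$ in place of $q$, this solution has $q-1$ sign changes. Hence it or its negative lies in $\mathcal T$.

The derivative of the $p$-th equation with respect to the interior node $u_l$ is $(T_l-T_{l+1})u_l^{ep}$. This is a Vandermonde matrix with its columns multiplied by non-zero numbers. By the implicit function theorem, $\mathcal T$ is open.

Finally, let a sequence in $\mathcal T$ converge within the orthant, and pass to a subsequence along which the nodes converge. The limiting step function is non-zero and satisfies (\ref{eq:orth}). If two limiting nodes coincided, it would have at most $q-2$ sign changes, contradicting (a). Thus $\mathcal T$ is relatively closed.
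\end{proof}

\begin{lemma}\label{lem:moments}
\begin{enumerate}
\item[(a)] Let $b_1,\dots,b_m$, with $m\ge2$, be a non-resonant list with sum zero, and let $r=\alt(b)$. If the real numbers $x_j$ are not all equal, then $\sum_jb_jx_j^p\ne0$ for some $1\le p\le r$. There are $x_j$, not all equal, for which these sums vanish for all $p<r$.
\item[(b)] Let $a_1,\dots,a_k$ be the output weights of a non-resonant zero group. If the real numbers $x_j$ are not all zero, then $\sum_ja_jx_j^p\ne0$ for some odd $p\le2k-1$. There are $x_j$, not all zero, for which these sums vanish for all odd $p<2k-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The vanishing of all moments up to a given degree is invariant under affine changes of variable. We may therefore assume that $\min_jx_j=0$ and $\max_jx_j=1$. With $F(u)=\sum_{x_j\le u}b_j$, we have
\[
\sum_jb_jx_j^p=-p\int_0^1F(u)u^{p-1}\,du.
\]
On $(0,1)$, the values of $F$ are proper partial sums of the list, ordered by the $x_j$. They are non-zero and change sign at most $r-1$ times. Lemma~\ref{lem:steps}(a), with $e=1$, gives the first claim.

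For the second, take an ordering that attains $\alt(b)$, and indices $i_1<\dots<i_r<m$ at which the partial sums alternate in sign. Apply Lemma~\ref{lem:steps}(b) to these $r$ partial sums. With $i_0=0$ and $i_{r+1}=m$, set $x_j=u_l$ for $i_l<j\le i_{l+1}$. Then $F$ is the step function of that lemma.

(b) Scale so that $\max_j|x_j|=1$, and put $F(u)=\sum_{|x_j|>u}a_j\operatorname{sgn}x_j$. Then
\[
\sum_ja_jx_j^{2p+1}=(2p+1)\int_0^1F(u)u^{2p}\,du.
\]
The function $F$ has at most $k$ steps, and it is non-zero by non-resonance. Lemma~\ref{lem:steps}(a), with $e=2$, gives the first claim.

For the second, non-resonance lets us order the weights so that $0<|a_1|<\dots<|a_k|$. The sum $S_l=\sum_{j\le l}(-1)^j|a_j|$ then has sign $(-1)^l$. Apply Lemma~\ref{lem:steps}(b) to the heights $S_k,\dots,S_1$, and set $x_j=(-1)^j\operatorname{sgn}(a_j)\,u_{k+1-j}$. Then $F$ equals $S_l$ on $(u_{k-l},u_{k+1-l})$, as required.
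\end{proof}

\section{The Growth of the Loss around an Optimal Point}\label{ap:growth}

\begin{lemma}\label{lem:jets}
Let $c$ range over finitely many non-zero vectors that are distinct up to sign. The functions $\partial^\alpha\phi(c)$, together with the functions $\partial^\alpha\phi(0)$ for which $g^{(|\alpha|)}(0)\ne0$, are linearly independent.
\end{lemma}

\begin{proof}
Since $\partial^\alpha\phi(c)=x^\alpha g^{(|\alpha|)}(c\cdot x)$, a linear relation is a finite sum
\[
\sum_{c,\,p}P_{c,p}(x)\,g^{(p)}(c\cdot x)=0,
\]
where $P_{c,p}$ is a homogeneous polynomial of degree $p$ and $c=0$ is now included. By continuity, it holds for every $x$. Fix $x$ outside a finite union of hyperplanes, so that the numbers $|c\cdot x|$ with $c\ne0$ are positive and distinct. Replace $x$ by $\lambda x$ and differentiate $n$ times at $\lambda=0$, with $n$ larger than every $p$. This gives
\[
g^{(n)}(0)\sum_{c\ne0}q_c(n)(c\cdot x)^n=0,\qquad
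q_c(n)=\sum_p\frac{P_{c,p}(x)}{(c\cdot x)^p}\,n(n-1)\cdots(n-p+1).
\]
The sum over $c$ thus vanishes for infinitely many $n$. If some polynomial $q_c$ were non-zero, the non-zero term with the largest $|c\cdot x|$ would dominate. Hence all $q_c$ vanish, and so $P_{c,p}(x)=0$ for $c\ne0$. This holds for a dense set of $x$, so these polynomials are zero. What remains is $\sum_pg^{(p)}(0)P_{0,p}=0$, and its homogeneous parts vanish separately.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:growth}]
Let $z$ be the orthogonal projection of $\theta$ onto $Z$, let $c_G$ be its centers, and put $\delta_j=w_j-c_G$ for $j\in G$. In a cancelling group, $c_G$ is the mean of the $w_j$. Define
\[
m_{G,\alpha}=\sum_{j\in G}a_j\delta_j^\alpha\quad(|\alpha|\ge1).
\]
Let $m_{G,0}$ be $\sum_{j\in G}a_j-a_i^\star$ for a teacher group, $\sum_{j\in G}a_j$ for a cancelling group, and $0$ for the zero group. The output weights of $z$ are $a_j-m_{G,0}/|G|$, and
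\begin{equation}\label{eq:rho}
\rho^2=\sum_j|\delta_j|^2+\sum_G\frac{m_{G,0}^2}{|G|}.
\end{equation}
Taylor's formula gives, uniformly for $z$ in a small ball $U$,
\begin{equation}\label{eq:taylor}
R=\sum_G\sum_{|\alpha|\le r}m_{G,\alpha}\frac{\partial^\alpha\phi(c_G)}{\alpha!}+O(\rho^{r+1}).
\end{equation}
In the zero group the terms of even degree vanish, and we omit them. Let $\mu$ be the largest $|m_{G,\alpha}|$ among the remaining terms. By Lemma~\ref{lem:jets} and continuity in the centers,
\begin{equation}\label{eq:mu}
\|R\|\ge c\mu-O(\rho^{r+1}).
\end{equation}

Fix a group whose displacements are not all zero, and consider its moments of degrees $1,\dots,r_G$, computed with the output weights of $z$. We claim that they do not all vanish. For the zero group, choose a coordinate in which the displacements are not all zero and use Lemma~\ref{lem:moments}(b). For a teacher group, place the entry $-a_i^\star$ at displacement $0$. For a cancelling group, recall that the displacements have mean zero. In both cases the points are not all equal in some coordinate, and Lemma~\ref{lem:moments}(a) applies.

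By compactness, the largest of these moments in absolute value is bounded below when $\max_{j\in G}|\delta_j|=1$, uniformly for $z\in U$ if $U$ is small. By homogeneity, it is at least $c\max_{j\in G}|\delta_j|^{r_G}$ when $\rho\le1$. Using the output weights of $\theta$ instead changes the moments by $O(|m_{G,0}|)=O(\mu)$. Hence $\max_{j\in G}|\delta_j|^{r}\le C\mu$. With (\ref{eq:rho}), this gives $\rho^r\le C\mu$, and (\ref{eq:mu}) proves (a).

Statement (b) is immediate for $r=1$. For $r\ge2$, take a group with $r_G=r$, and the numbers $x_j$ given by Lemma~\ref{lem:moments} for the output weights of $z$. For a teacher group, translate them so that the entry $-a_i^\star$ sits at $0$. For a cancelling group, translate them to have mean zero. Displace each $w_j$, $j\in G$, in proportion to $x_j$ along the first coordinate axis, and leave all other parameters fixed. This direction is orthogonal to $Z$. All terms of degree below $r$ in (\ref{eq:taylor}) vanish along it, so $\|R\|=O(\rho^r)$, uniformly in $z$.
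\end{proof}

\section{The Gradient Flow near a Generic Optimal Point}\label{ap:flow}

\subsection{Two gradient inequalities}

We use the Tarski--Seidenberg theorem and the curve selection lemma \citep{bcr}. The latter states that a point in the closure of a semialgebraic set is the value at $\tau=0$ of an analytic curve lying in the set for small $\tau>0$. We also use the following result of \citet[Section~5]{kmp}.

\begin{quote}
Let $F$ be a $C^1$ semialgebraic function on $\R^D\setminus\{0\}$. Only finitely many real numbers $\Gamma$ admit a sequence $y\to0$ along which $F(y)\to\Gamma$ and $|y|\,|\nabla F(y)|\to0$. They are called the asymptotic critical values of $F$ at the origin.
\end{quote}

Part (a) of the next lemma is a form of the inequality of \citet{bl}.

\begin{lemma}\label{lem:poly}
Let $f$ be a real polynomial with $f(y)=O(|y|^2)$, and let $n\ge1$.
\begin{enumerate}
\item[(a)] For all small $y$, we have $|y|\,|\nabla f|\ge\frac32f$.
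\item[(b)] For all but finitely many $\Gamma>0$, there is $\kappa>0$ such that
\[
|y|\,|\nabla f|\ge(1+\kappa)\,2n\,f\qquad\text{whenever }0<|y|<\kappa\text{ and }\big|f/|y|^{2n}-\Gamma\big|<\kappa.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
If an analytic curve $y(\tau)$ vanishes to order $q\ge1$ at $\tau=0$, then $\tau y'=qy+o(|y|)$. If moreover $f(y(\tau))$ vanishes to finite order $q'$, then
\begin{equation}\label{eq:curve}
\nabla f\cdot\tau y'=(q'+o(1))\,f.
\end{equation}

(a) If the claim fails, curve selection gives a curve tending to $0$ along which $|y||\nabla f|<\frac32f$. Then (\ref{eq:curve}) gives $q'\le\frac32q$, whereas $f=O(|y|^2)$ gives $q'\ge2q$.

(b) Let $F=f/|y|^{2n}$, and suppose that no $\kappa$ works for $\Gamma$. Apply curve selection to the set of pairs $(y,\kappa)$ that violate the statement. We obtain a curve $y(\tau)\to0$ along which $F\to\Gamma$ and
\[
v=\frac{|y|\,\nabla f}{2nf}\qquad\text{satisfies}\qquad|v|\le1+o(1).
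\]
Since $\Gamma>0$, we have $q'=2nq$. Equation~(\ref{eq:curve}) then gives $v\cdot y/|y|\to1$, and hence $v-y/|y|\to0$. Therefore
\[
|y|\,\nabla F=2nF\,\big(v-y/|y|\big)\to0.
\]
So $\Gamma$ is one of the finitely many asymptotic critical values of $F$.
\end{proof}

\subsection{Generic points}

Cover $Z^\circ$ by countably many balls $U$ as in Proposition~\ref{prop:growth}, and fix one of them. Write $\theta=z+y$, with $z\in Z$ and $y$ orthogonal to $Z$, so that $\rho=|y|$. Let $f_z$ be the Taylor polynomial of degree $2r$ of $y\mapsto\cL(z+y)$ at $0$.

Given $\kappa>0$ and numbers $\Gamma_2,\dots,\Gamma_r>\max(1,C_0)$, let $E(\kappa,\Gamma)$ be the set of $z\in U$ for which $f_z$ satisfies
\begin{itemize}
\item the inequality of Lemma~\ref{lem:poly}(a) for $|y|<\kappa$, and
\item the statement of Lemma~\ref{lem:poly}(b), with $\kappa$ and $\Gamma_n$, for each $2\le n\le r$.
\end{itemize}
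We call a point \emph{generic} if it lies in the interior, relative to $Z$, of one of these sets.

Each $E(\kappa,\Gamma)$ is closed in $U$, because $f_z$ depends continuously on $z$, the conditions on $y$ are strict, and the required inequalities are not. By Lemma~\ref{lem:poly}, the countably many sets with integer $1/\kappa$ and integer $\Gamma_n$ cover $U$. By Baire's theorem, the generic points are open and dense.

If there are no cancelling groups, only output weights vary along $Z$. The coefficients of $f_z$ are then polynomials in $z$, so the union of the interiors of the sets $E(\kappa,\Gamma)$ is semialgebraic, by the Tarski--Seidenberg theorem. Its complement in $U$ is semialgebraic with empty interior, and so has measure zero.

We now return from $f_z$ to the loss. Taylor's formula and Proposition~\ref{prop:growth}(a) give, uniformly in $z$,
\[
|\cL-f_z|+\rho\,|\nabla_y\cL-\nabla f_z|=O(\rho^{2r+1})=O(\rho\,\cL).
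\]
Hence, after decreasing $\kappa$, a generic point $\bar\theta$ has a bounded neighborhood $\mathcal N$, contained in $\{\rho<1\}$, such that on $\mathcal N\setminus Z$
\begin{align}
\cL&\ge c_0\rho^{2r},\qquad \rho\,|\nabla\cL|\ge\cL,\label{eq:basic}\\
\rho\,|\nabla\cL|&\ge(1+\kappa)\,2n\,\cL\qquad\text{if }\ |\cL/\rho^{2n}-\Gamma_n|<\kappa,\quad 2\le n\le r.\label{eq:band}
\end{align}
Here we also used $|\nabla\cL|\ge|\nabla_y\cL|$.

\subsection{The upper bound}

By (\ref{eq:basic}), we have $|\nabla\cL|\ge c\,\cL^{1-1/(2r)}$ in $\mathcal N$. While a non-constant trajectory stays in $\mathcal N$, it therefore satisfies
\begin{equation}\label{eq:loj}
-\frac{d}{dt}\cL^{1/(2r)}\ge\frac{c}{2r}\,\Big|\frac{d\theta}{dt}\Big|,\qquad
\frac{d\cL}{dt}\le-c^2\cL^{2-1/r}.
\end{equation}
The first inequality bounds its length by a constant times $\cL(0)^{1/(2r)}$. So there is a ball $B$ around $\bar\theta$ whose trajectories never leave $\mathcal N$ and converge. The second inequality gives exponential decay for $r=1$, and $\cL\le Ct^{-r/(r-1)}$ for $r\ge2$. The bound on $\rho$ follows from $c_0\rho^{2r}\le\cL$. This proves Theorem~\ref{thm:main}(a).

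\subsection{The lower bound}

\begin{lemma}\label{lem:trap}
Let $2\le n\le r$. Suppose that a trajectory starting in $B$ satisfies $0<\cL\le\Gamma_n\rho^{2n}$ at some time $t_0\geq0$. Then this remains true at all later times, and
\begin{equation}\label{eq:slow}
\rho(t)\ge\min\big\{\tfrac12\rho(t_0),\ c\,t^{-1/(2n-2)}\big\}\qquad(t> t_0),
\end{equation}
where $c>0$ depends only on $n$ and $\Gamma_n$. Moreover, $\cL(t)\ge c'\,t^{-(n+1)/(n-1)}$ for some $c'>0$ and all large $t$.
\end{lemma}

\begin{proof}
The points of $Z$ are equilibria, so $\rho$ and $\cL$ stay positive. Put $\Psi=\cL/\rho^{2n}$. Since $|d\rho/dt|\le|\nabla\cL|$,
\[
\frac{d}{dt}\log\Psi\le-|\nabla\cL|\,\Big(\frac{|\nabla\cL|}{\cL}-\frac{2n}{\rho}\Big).
\]
By (\ref{eq:band}), the right side is negative whenever $|\Psi-\Gamma_n|<\kappa$. Hence $\Psi$ cannot rise above $\Gamma_n$.

If $\rho(t)<\frac12\rho(t_0)$, choose $t'\in(t_0,t)$ with $\rho(t')=2\rho(t)$. By the Cauchy--Schwarz inequality,
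\[
\rho(t)^2\le|\theta(t)-\theta(t')|^2\le t\int_{t'}^t|\nabla\cL|^2\le t\,\cL(t')\le t\,\Gamma_n\,(2\rho(t))^{2n}.
\]
This is (\ref{eq:slow}).

For the last claim, let $n'\in[n,r]$ be the largest index for which $\cL\le\Gamma_{n'}\rho^{2n'}$ at some time. Then $\cL\ge\min(1,c_0)\,\rho^{2n'+2}$ at all times. This follows from maximality if $n'<r$, and from (\ref{eq:basic}) if $n'=r$. Applying (\ref{eq:slow}) with $n'$ gives, for large $t$,
\[
\cL(t)\ge c'\,t^{-(n'+1)/(n'-1)}\ge c'\,t^{-(n+1)/(n-1)}.\qedhere
\]
\end{proof}

Let $O=\{\theta\in B:0<\cL<\Gamma_r\rho^{2r}\}$. This set is open. Since $\Gamma_r>C_0$, Proposition~\ref{prop:growth} shows that $\bar\theta$ lies in its closure. On $O$, Equation~(\ref{eq:slow}) with $n=r$ gives the lower bound on $\rho$, and $\cL\ge c_0\rho^{2r}$ gives the lower bound on $\cL$. This proves Theorem~\ref{thm:main}(b). Part (c) follows from (a), (b) and Fatou's lemma, since $O$ has positive probability.

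\subsection{Gradient descent}

Let $\Lambda$ bound the Hessian on a ball containing the closure of $\mathcal N$ in its interior. Take $h$ so small that steps from $\mathcal N$ stay in this ball, that $h\Lambda\le1$, and that $(1-h\Lambda/2)(1+\kappa)\ge1$. Marking the next iterate by a subscript $+$, we have
\begin{equation}\label{eq:descent}
\cL_+\le\cL-h(1-h\Lambda/2)\,|\nabla\cL|^2.
\end{equation}
Together with $|\nabla\cL|\ge c\cL^{1-1/(2r)}$ and the concavity of $u\mapsto u^{1/(2r)}$, this gives
\[
\cL^{1/(2r)}-\cL_+^{1/(2r)}\ge\frac{c}{4r}\,|\theta_+-\theta|,\qquad
\cL_+\le\cL-\tfrac12hc^2\cL^{2-1/r}.
\]
These inequalities replace (\ref{eq:loj}) and give (a).

Now suppose that $0<\Psi\le\Gamma_r$, where $\Psi=\cL/\rho^{2r}$ and $r\ge2$. Put $u=h|\nabla\cL|/\rho$, so that $\rho_+\ge(1-u)\rho$. Since $|\nabla\cL|=O(\sqrt\cL)=O(\rho^r)$, we can make $u$ uniformly small by decreasing $h$. If $\Psi\le\Gamma_r-\kappa$, then $\Psi_+\le(1-u)^{-2r}\Psi\le\Gamma_r$. Otherwise, (\ref{eq:band}) and (\ref{eq:descent}) give
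\[
\cL_+/\cL\le1-2ru\le(1-u)^{2r},
\]
so $\Psi_+\le\Psi$. The region $0<\Psi\le\Gamma_r$ is thus invariant.

To obtain (\ref{eq:slow}), let $t'$ be the last step before $t$ with $\rho(t')\ge2\rho(t)$. Then $\rho(t')\le4\rho(t)$, since $u\le\frac12$. By (\ref{eq:descent}), the sum of $h|\nabla\cL|^2$ over the steps from $t'$ onwards is at most $2\cL(t')$. The same Cauchy--Schwarz estimate applies, and (b) and (c) follow as before.

\section{The Wide Student Case}\label{ap:wide}

We prove Theorem~\ref{thm:wide}. Fix an integer $n\ge2$ with $2/(n-1)<\eta$. In both constructions there are no cancelling groups and $\bar\theta$ has a density on $Z$, so $\bar\theta$ is almost surely generic. For small $\varepsilon$, the trajectory starts in $B$.

We will show that, with probability tending to one and for all small $\varepsilon$, the trajectory reaches a point where
\begin{equation}\label{eq:goal}
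\rho\ge\varepsilon,\qquad \|R\|=O(\varepsilon^{n+1}).
\end{equation}
By (\ref{eq:basic}), this forces $r\ge n+1$. It also gives $0<\cL\le\rho^{2n}$ for small $\varepsilon$. The theorem then follows from Lemma~\ref{lem:trap} and Theorem~\ref{thm:main}(a).

Below, the constants $c_1,c_2,C,C_1,C_2$ depend only on $n$, the teacher and $g$. The symbols $O$ and $o$ refer to $\varepsilon\to0$, with $k$ and the random data fixed.

\subsection{Coordinates}

Let $j$ range over the large group, of size $k$ and center $\bar w$. Its output weights at $\bar\theta$ are $\bar a_j=\gamma_j/\sqrt k+\beta/k$, where $\beta$ is bounded in probability. Put
\[
\xi_j=\frac{w_j-\bar w}{\varepsilon},\qquad
e_\alpha=\frac{\partial^\alpha\phi(\bar w)}{\alpha!},\qquad
m_\alpha=\varepsilon^{|\alpha|}\sum_ja_j\xi_j^\alpha\quad(|\alpha|\ge1).
\]
For random splitting, let $m_0=\sum_ja_j-a_1^\star$. For zero padding, let $m_0=0$, and omit from now on all $\alpha$ of even degree, for which $e_\alpha=0$. The initial values $\xi_j^0$ are independent standard Gaussian vectors, independent of the $\bar a_j$.

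Every other student neuron is matched with one teacher neuron. Let $v$ be the deviation of their parameters from the teacher's. Their contribution to $R$ is $Tv+O(|v|^2)$, where the linear map $T$ does not depend on $k$. Within distance $O(\varepsilon)$ of $\theta(0)$, and for $0\le p\le n$,
\begin{equation}\label{eq:wide}
R=Tv+\sum_{|\alpha|\le p+1}m_\alpha e_\alpha+O(|v|^2)+O(\varepsilon^{p+2}).
\end{equation}
By Lemma~\ref{lem:jets}, the columns of $T$ and the $e_\alpha$ are linearly independent. Since $|v|=O(\varepsilon)$, it follows for small $\varepsilon$ that
\begin{equation}\label{eq:control}
\|R\|\ge\varepsilon^{p+1}\quad\Longrightarrow\quad|v|+\max_{|\alpha|\le p+1}|m_\alpha|\le C_1\|R\|.
\end{equation}
In that case, both error terms in (\ref{eq:wide}) are $o(\|R\|)$.

\subsection{A likely event}

Fix $\omega>0$. For $1\le|\alpha|\le n+1$, the variables
\[
\sum_j\bar a_j(\xi_j^0)^\alpha,\qquad \sum_j\bar a_j^2(1+|\xi_j^0|)^{2n},\qquad \frac{|v(0)|}{\varepsilon},\qquad \frac{|m_0(0)|}{\varepsilon\sqrt k}
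\]
do not depend on $\varepsilon$ and are bounded in probability as $k\to\infty$. By the mean value theorem and the Cauchy--Schwarz inequality, there is therefore $Q\ge1$, independent of $k$, such that the following holds with probability at least $1-\omega$.
\begin{itemize}
\item[(E1)] $|v(0)|\le Q\varepsilon$ and $|m_0(0)|\le Q\varepsilon\sqrt k$. Moreover, $|\sum_j\bar a_j\xi_j^\alpha|\le Q(1+|\xi-\xi^0|)^{n+1}$ for all $\xi\in\R^{kN_i}$ and $1\le|\alpha|\le n+1$.
\end{itemize}

Let $M(\xi)$ be the Jacobian of the map $\xi\mapsto(\sum_j\bar a_j\xi_j^\alpha)_{1\le|\alpha|\le n}$. By the law of large numbers, $M(\xi^0)M(\xi^0)^T$ converges in probability to the matrix with entries $\mathbb E_x[\nabla x^\alpha\cdot\nabla x^{\alpha'}]$. This matrix is positive definite, because the gradients of non-constant monomials are linearly independent. For fixed $D$ and $|\xi-\xi^0|\le D$,
\[
\|M(\xi)-M(\xi^0)\|_{\rm op}\le C(1+D)^n\max_j|\bar a_j|(1+|\xi_j^0|)^n,
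\]
which tends to zero in probability. So there is $c_1>0$ such that, for every fixed $D$, the following holds with probability tending to one.
\begin{itemize}
\item[(E2)] $M(\xi)M(\xi)^T\succeq c_1I$ whenever $|\xi-\xi^0|\le D$, and $|\xi^0|\ge D+1$.
\end{itemize}
Within distance $O(\varepsilon)$ of $\theta(0)$ we have $a_j=\bar a_j+o(1)$. For small $\varepsilon$, the bounds on moments and on $M$ thus hold there with $a_j$ in place of $\bar a_j$, up to a factor of two.

\subsection{Cancelling the moments one degree at a time}

Put $\lambda_0=\sqrt k$, and $\lambda_p=\varepsilon^{p-1}$ for $p\ge1$. With a small constant $c_2$ and a large constant $C_2\ge1$, fixed below, define
\[
D_{-1}=0,\qquad A_p=C_2Q(1+D_{p-1})^{n+1},\qquad D_p=D_{p-1}+A_p/c_2\qquad(p\geq0).
\]
These numbers depend neither on $k$ nor on $\varepsilon$. We work on the event where (E1) holds and (E2) holds with $D=D_n$. By (\ref{eq:wide}) and (E1), $\|R(\theta(0))\|\le A_0\varepsilon\lambda_0$ if $C_2$ is large and $\varepsilon$ is small.

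\medskip
\noindent\textbf{Claim.} \emph{Let $0\le p\le n$ and let $\varepsilon$ be small. If $|\theta-\theta(0)|\le D_p\varepsilon$ and $\|R\|\ge A_{p+1}\varepsilon^{p+1}$, then $|\nabla\cL|\ge2c_2\lambda_p\|R\|$.}

\begin{proof}
Let $R_0=m_0e_0$, and $R_p=Tv+\sum_{|\alpha|\le p}m_\alpha e_\alpha$ for $p\ge1$. By (\ref{eq:wide}), (\ref{eq:control}) and (E1),
\[
\|R-R_p\|\le CQ(1+D_p)^{n+1}\varepsilon^{p+1}+o(\|R\|)\le\tfrac14\|R\|,
\]
provided $C_2$ is large. For $p=0$ we also used $|v|\le(Q+D_0)\varepsilon$.

We construct a direction $X$ in parameter space with
\begin{equation}\label{eq:direction}
JX=R_p+o(\|R\|),\qquad |X|\le C\|R\|/\lambda_p.
\end{equation}
Give $X$ the component $m_0/k$ on each output weight of the large group. This part has norm $|m_0|/\sqrt k$ and is mapped by $J$ to $m_0(e_0+O(\varepsilon))$. By (\ref{eq:control}), this settles the case $p=0$.

For $p\ge1$, add the component $v$ on the matched neurons, which is mapped to $Tv+O(|v|^2)$. Then add a component $X_w$ on the input weights of the large group, chosen so that
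\[
dm_\alpha[X_w]=m_\alpha,\qquad 1\le|\alpha|\le p.
\]
The differential of $m_\alpha$ in these weights is $\varepsilon^{|\alpha|-1}$ times the corresponding row of $M(\xi)$, taken with the current output weights. By (E2) and (\ref{eq:control}), there is a solution with $|X_w|\le C\varepsilon^{1-p}\|R\|$. Taylor's formula for $\nabla\phi$ gives
\[
JX_w=\sum_{1\le|\alpha|\le p}m_\alpha e_\alpha+O(\varepsilon^p|X_w|),
\]
and the error is $O(\varepsilon\|R\|)$. This proves (\ref{eq:direction}).

Finally, $\nabla\cL\cdot X=\langle R,JX\rangle\ge\frac12\|R\|^2$. Dividing by $|X|$ proves the claim. The resulting constant $c_2$ depends only on $c_1$, $C_1$, $n$ and $N_i$, so the definition of the $D_p$ is not circular.
\end{proof}

We now follow the flow through the stages $p=0,\dots,n$. Suppose that stage $p$ begins at a point with
\[
|\theta-\theta(0)|\le D_{p-1}\varepsilon,\qquad \|R\|\le A_p\varepsilon\lambda_p.
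\]
This is true for $p=0$ at time zero. The stage ends as soon as $\|R\|\le A_{p+1}\varepsilon^{p+1}=A_{p+1}\varepsilon\lambda_{p+1}$. Until then, and as long as $|\theta-\theta(0)|\le D_p\varepsilon$, the claim gives
\[
\frac{d\|R\|}{dt}=-\frac{|\nabla\cL|^2}{\|R\|}\le-2c_2\lambda_p\Big|\frac{d\theta}{dt}\Big|\le-(2c_2\lambda_p)^2\|R\|.
\]
The distance travelled during the stage is thus at most $A_p\varepsilon/(2c_2)<(D_p-D_{p-1})\varepsilon$. The trajectory stays in the ball of radius $D_p\varepsilon$, the residual decays exponentially, and the stage ends in finite time. Its endpoint satisfies the starting conditions of stage $p+1$.

After stage $n$ we have $\|R\|\le A_{n+1}\varepsilon^{n+1}$. By (\ref{eq:rho}) and (E2), we also have $\rho\ge\varepsilon|\xi|\ge\varepsilon(|\xi^0|-D_n)\ge\varepsilon$. This is (\ref{eq:goal}). The event we used has probability at least $1-2\omega$ for large $k$, and $\omega$ was arbitrary, so Theorem~\ref{thm:wide} is proved. \qed

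\end{document}
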